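# The Worst Delay Distribution for the Quadratic Cost of First-Order Negative Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic cost of a first-order linear system with delayed negative feedback, *i.e.* the integral of its squared fundamental solution, when only the mean of the delay distribution is known. The lumped delay is shown to be the unique worst case: if the system is stable with a lumped delay $h$, then every other distribution with mean at most $h$ gives a strictly smaller cost. No symmetry, density or bounded support is assumed. The stability theorem of Bernard and Crauste is recovered along the way. The bound extends to commuting symmetric coefficient matrices and, in an explicit parameter range, to loops with a neutral term. As an application, we find the PI controller that minimizes the worst-case integral square error over all plants with a monotone step response, a given static gain and a given bound on the average residence time.

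## I. Introduction

Consider the time-delay system

$$
\frac{d}{dt}\Big[x(t)+k\!\int x(t-\theta)\,d\mu(\theta)\Big]=-a\,x(t)-b\!\int x(t-\theta)\,d\mu(\theta), \tag{1}
$$

where $a\in\mathbb R$, $b>0$, $0\le k<1$, and $\mu$ is a probability measure on $[0,\infty)$ with finite mean $m$. The main case is the retarded one, $k=0$. The neutral term is included because it arises in PI control. The characteristic function is

$$
\Delta(s)=s+a+(ks+b)\hat\mu(s),\qquad \hat\mu(s)=\int e^{-s\theta}d\mu(\theta), \tag{2}
$$

and we call (1) *stable* if $\Delta$ has no zero with $\operatorname{Re}s\ge0$. In that half-plane,

$$
|\Delta(s)|\ge(1-k)|s|-|a|-b. \tag{3}
$$

For a stable system, $1/\Delta$ is therefore the Laplace transform of a square integrable function $\Phi$, the fundamental solution. The cost is

$$
J(\mu)=\int_0^\infty\Phi(t)^2dt=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{d\omega}{|\Delta(i\omega)|^2}, \tag{4}
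$$

and we set $J(\mu)=\infty$ for an unstable system. The cost is the value $P(0)$ of the delay Lyapunov function. It is also the squared $H_2$ norm, and the stationary variance under unit white noise.

Gumussoy and Abu-Khalaf [1] compute such costs from a delay-free boundary value problem when the kernel is a matrix exponential. Their aim is parameter tuning. That method needs the exact kernel, and needs it in a special form. In applications, often only the mean delay is known. One then puts all of the delay at its mean and tunes the resulting model.

We prove that for (1) this practice gives exactly the worst case. For $k=0$, all $a\in\mathbb R$, $b>0$ and $h>0$,

$$
\max\{J(\mu):\ m\le h\}=J(\delta_h), \tag{5}
$$

and the point mass $\delta_h$ is the only maximizer when the right-hand side is finite. Incommensurate delays and heavy tails are allowed. For $k>0$ we prove (5) for $h$ below an explicit threshold, which covers the optimal PI gains.

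Earlier work and notation are collected in Section II. Section III proves (5). Section IV applies it to minimax tuning and discusses its limits, and Section V concludes.

## II. Background

### A. Origins of the Problem

For a lumped delay, the stability region of the retarded equation is due to Hayes [2], and the cost is known in closed form [3], [4], [5]. Constructions for commensurate delays and exponential kernels are given in [1], [6]. Recent work on optimizing such costs, for example [7], [8], takes the delays as known.

The comparison of distributed and lumped delays has been studied mainly for stability. Krisztin [9] showed that $bm<\pi/2$ suffices when $a=k=0$. Bernard, Bélair and Mackey [10] conjectured that the lumped delay is the least stable distribution of a given mean. Bernard and Crauste [11] proved this for $k=0$ and all $a$, and theirs is the closest earlier result. For noisy systems, Kyrychko and Schwartz [12] found, for particular families of kernels, that spreading a delay makes noise-induced switching rarer.

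Stability can be examined one frequency at a time, but (5) cannot. There are in general frequencies at which the integrand of (4) is larger for $\mu$ than for $\delta_m$. To our knowledge, the worst distribution of a given mean has not previously been identified for the cost.

The same question underlies process control, where plants with monotone step responses are summarized by a few moments [13], and small lags are merged into an effective dead time [14].

Our proof works in the time domain. It combines a convex-order inequality for the delay Lyapunov function (Lemma 2) with a verification argument of the kind used in dynamic programming (Lemma 4). The identity behind Lemma 2 is the classical invariance of $\mu((\tau,\infty))\,d\tau$ under the reflected random walk $\tau\mapsto|\tau-\theta|$ [15]. Lemmas 1 and 3 are standard, *cf.* [1], [5], [6], and are proved here for completeness. The easier case $a\ge b$ uses a decomposition of the integrand of (4) in the manner of [3].

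### B. Notation

Integrals against $\mu$ are over $[0,\infty)$, and $(\mu*f)(t)=\int f(t-\theta)d\mu(\theta)$. The function $\Phi$ is extended by zero to $t<0$. The inner product and norm of $L^2(0,\infty)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $x_+=\max(x,0)$, and $\preceq$ denotes the order of symmetric matrices.

If $a+b\le0$, then $\Delta$ has a nonnegative real zero for every $\mu$. We therefore assume $a+b>0$ unless stated otherwise.

## III. Main Result

Section III-A derives properties that hold for every distribution. Section III-B builds a comparison function from the lumped delay, and Section III-C combines the two.

### A. A Convex-Order Property of the Delay Lyapunov Function

Let (1) be stable, and define the continuous functions

$$
P(\tau)=\int_0^\infty\Phi(t)\Phi(t+\tau)\,dt,\qquad Y=\mu*P,\qquad \xi=P+kY .
$$

Define two numbers $u$ and $\ell$ by

$$
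\xi(0)=u+k\ell,\qquad \int\xi\,d\mu=\ell+ku. \tag{6}
$$

For $k=0$ these are simply $u=J(\mu)$ and $\ell=\int P\,d\mu$.

**Lemma 1.** *The function $P$ is even, $|P|\le J(\mu)\le u$, and $|Y|\le J(\mu)$. Moreover,*

$$
\dot\xi(\tau)=-aP(\tau)-bY(\tau),\qquad\tau\ge0, \tag{7a}
$$

$$
(a+kb)u+(b+ka)\ell=\tfrac12, \tag{7b}
$$

$$
u=\frac1{2\pi}\int_{-\infty}^\infty\frac{1-k^2|\hat\mu(i\omega)|^2}{(1-k^2)\,|\Delta(i\omega)|^2}\,d\omega. \tag{7c}
$$

*Proof.* Since $P$ is an autocorrelation, it is even and $|P|\le P(0)=J(\mu)$. The bound on $Y$ follows.

Let $\Psi=\mu*\Phi$ and $X=\Phi+k\Psi$. By (2),

$$
X(t)=1-\int_0^t(a\Phi+b\Psi)\,dt' .
$$

Thus $X$ and $\dot X$ are square integrable, and $X(t)\to0$. Differentiating $\xi(\tau)=\int_0^\infty\Phi(t)X(t+\tau)dt$ gives (7a).

We also have $\xi(0)=\langle\Phi,X\rangle$ and $\int\xi\,d\mu=\langle\Psi,X\rangle$. Hence

$$
a\,\xi(0)+b\int\xi\,d\mu=-\langle\dot X,X\rangle=\tfrac12,
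$$

which is (7b). Finally,

$$
(1-k^2)u=\langle\Phi-k\Psi,X\rangle=\|\Phi\|^2-k^2\|\Psi\|^2 .
$$

This is (7c), and $|\hat\mu(i\omega)|\le1$ gives $u\ge J(\mu)$. ∎

For a lumped delay, $Y$ is the mirror image of $P$ on the delay interval, and this closes the equation (7a). The next lemma shows what remains of that symmetry for an arbitrary distribution.

**Lemma 2.** *For every convex function $c:\mathbb R\to\mathbb R$,*

$$
\int\!\int_0^\theta\big[c(Y(\tau))-c(P(\tau))\big]\,d\tau\,d\mu(\theta)\le0. \tag{8}
$$

*Proof.* Let $I(t)=\int_0^tc(P(\tau))d\tau$. Since $P$ is even and bounded, $I$ is odd and grows at most linearly. All integrals below converge because $m<\infty$.

By Jensen's inequality, $c(Y(\tau))\le\int c(P(\tau-\theta'))d\mu(\theta')$. Therefore

$$
\int\!\int_0^\theta c(Y)\,d\tau\,d\mu(\theta)\le\iint\big[I(\theta-\theta')+I(\theta')\big]\,d\mu(\theta)\,d\mu(\theta').
$$

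The first term changes sign when $\theta$ and $\theta'$ are exchanged, so its integral vanishes. The second gives $\int I\,d\mu$, which proves (8). ∎

### B. A Comparison Function from the Lumped Delay

In this subsection $|a|<b$. Define $\nu$, $\gamma$ and $h_*$ by

$$
\nu=\sqrt{\frac{b^2-a^2}{1-k^2}},\qquad
\tan\frac\gamma2=\sqrt{\frac{(b-a)(1-k)}{(b+a)(1+k)}},\qquad
\tan\frac{\nu h_*}2=\frac{b+a}{b-a}\tan\frac\gamma2, \tag{9}
$$

with $\gamma$ and $\nu h_*$ in $(0,\pi)$. The product of the two tangents is $(1-k)/(1+k)$. Hence $\gamma+\nu h_*\le\pi$, with equality if and only if $k=0$.

For $r\ge0$ with $\gamma+\nu r<\pi$, put

$$
\bar J(r)=\frac{1}{2(1-k^2)\nu}\tan\frac{\gamma+\nu r}2 . \tag{10}
$$

This function is strictly increasing, and $\bar J(0)=1/[2(1+k)(a+b)]=J(\delta_0)$.

Consider the delay-free system

$$
\begin{aligned}
(1-k^2)\,\dot p&=-(a+kb)p-(b+ka)y,\\
(1-k^2)\,\dot y&=\phantom{-}(b+ka)p+(a+kb)y .
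\end{aligned} \tag{11}
$$

From (9), $\cos\gamma=(a+kb)/(b+ka)$ and $(1-k^2)\nu=(b+ka)\sin\gamma$. The solutions of (11) with $p(r/2)=y(r/2)$ are thus

$$
p(\tau)=C\sin\Big(\frac\gamma2-\sigma\Big),\qquad y(\tau)=C\sin\Big(\frac\gamma2+\sigma\Big),\qquad\sigma=\nu\Big(\tau-\frac r2\Big). \tag{12}
$$

When $\gamma+\nu r<\pi$, we fix $C>0$ by $-(1-k^2)\dot p(0)=\frac12$. Then $p(0)=\bar J(r)$.

**Lemma 3.** *Let $r>0$. If (1) is stable for $\mu=\delta_r$, then $\gamma+\nu r<\pi$ and $J(\delta_r)=\bar J(r)$.*

*Proof.* On $[0,r]$ we have $Y(\tau)=P(r-\tau)$. Hence $P+kY=\xi(\tau)$ and $Y+kP=\xi(r-\tau)$. By (7a), the pair $(P,Y)$ solves (11), so it has the form (12) for some real $C$. Here $(u,\ell)=(P(0),Y(0))$, and (7b) reads $-(1-k^2)\dot P(0^+)=\frac12$.

Suppose $\gamma+\nu r\ge\pi$. Then $\gamma/2-\sigma$ equals $\pi/2$ somewhere on $[0,r/2]$, and $|P|\le P(0)$ gives $|C|\le P(0)$. This forces $\dot P(0^+)=0$, a contradiction. So $\gamma+\nu r<\pi$ and $P(0)=\bar J(r)$. ∎

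Now fix $0<r<h_*$ and the normalized solution (12). For the rest of this subsection write

$$
u=p(0)=y(r),\qquad \ell=y(0)=p(r),\qquad \zeta=p+ky,\qquad b_1=b-ka>0 .
$$

These $u$ and $\ell$ satisfy (7b). The following properties hold on $[0,r]$.

1. The function $p$ is strictly decreasing and $y(\tau)=p(r-\tau)$ is strictly increasing, because $|\gamma/2\pm\sigma|<\pi/2$.

2. We have $p+y=2C\sin(\gamma/2)\cos\sigma\ge u+\ell$.

3. By (11), (9) and $r<h_*$,
$$
-\dot\zeta=ap+by=C\Big[(a+b)\sin\frac\gamma2\cos\sigma+(b-a)\cos\frac\gamma2\sin\sigma\Big]>0 .
$$
Thus $\zeta$ decreases strictly from $\zeta_0=u+k\ell$ to $\zeta_1=\ell+ku$. At the two ends we get $au+b\ell>0$ and $a\ell+bu>0$.

4. The quantity
$$
\beta=\frac{(b+ka)(p^2+y^2)+2(a+kb)py}{b_1}=\frac{2(y+kp)(ap+by)}{b_1}+p^2-y^2
$$
is constant by (11). It is positive because $b+ka>|a+kb|$.

Define a function $V$ on $(-\infty,\zeta_0]$, up to an additive constant, by

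$$
V'(\zeta(\tau))=\frac{2\,(y(\tau)+kp(\tau))}{b_1}\quad(0\le\tau\le r),\qquad V'(z)=V'(\zeta_1)\quad(z<\zeta_1).
$$

Since $y+kp=\zeta(r-\tau)$, property 3 shows that $V$ is concave and continuously differentiable. By property 4 and $\int_0^r y^2=\int_0^r p^2$,

$$
V(\zeta_0)-V(\zeta_1)=\int_0^r(y^2-p^2+\beta)\,d\tau=\beta r. \tag{13}
$$

We will apply Lemma 2 to the convex function

$$
c(x)=x^2-(\ell-x)_+^2 . \tag{14}
$$

It is quadratic on the range of $p$ and affine below it. The affine part handles long delays, for which $P$ may fall below $\ell$.

**Lemma 4.** *Let $P\le u$ and $Y\le u$ be real numbers with $\xi=P+kY\le\zeta_0$. Then*

$$
H(P,Y):=c(Y)-c(P)+\beta-V'(\xi)(aP+bY)\ge0. \tag{15}
$$

*The inequality is strict if $\xi<\zeta_1$. If $\xi=\zeta_1$, equality requires $(P,Y)=(\ell,u)$.*

*Proof.* Let $(p,y)$ be the point of the arc (12) at which $\zeta=\max(\xi,\zeta_1)$. Then $V'(\xi)=2(y+kp)/b_1$. Expanding around $(p,y)$ and using property 4, we get

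$$
H=\frac{2(ay+bp)}{b_1}(\zeta-\xi)+(Y-y)^2-(P-p)^2-(\ell-Y)_+^2+(\ell-P)_+^2 . \tag{16}
$$

Put $w=y-Y$ and $d=y-\ell\ge0$, so that $\ell-Y=w-d$.

*Case $\xi\ge\zeta_1$.* Here $\zeta=\xi$ and $P-p=kw$, so

$$
H\ge(1-k^2)w^2-(w-d)_+^2 .
$$

If $w\le d$, then $H\ge(1-k^2)w^2\ge0$. If $w>d$, then $P\le u$ and property 2 give $kw\le u-p\le d$. Hence $w-d\le(1-k)w$, and

$$
H\ge(1-k^2)w^2-(1-k)w(w-d)=(1-k)\,w\,(kw+d)\ge0 .
$$

When $\xi=\zeta_1$ we have $d=u-\ell>0$. In either subcase, $H=0$ then requires $w=0$.

*Case $\xi<\zeta_1$.* Here $(p,y)=(\ell,u)$, so $w\ge0$ and $d=u-\ell$. The first term of (16) is positive by property 3. Therefore

$$
H>w^2-(w-d)_+^2-(P-\ell)_+^2\ge\min(w,d)^2-(P-\ell)_+^2 .
$$

From $\xi<\zeta_1$ we get $P-\ell<kw\le w$, and from $P\le u$ we get $P-\ell\le d$. The right-hand side is thus nonnegative. ∎

### C. Comparison of Distributed and Lumped Delays

**Lemma 5.** *Let $|a|<b$ and let (1) be stable. Suppose that the number $u$ in (6) equals $\bar J(r)$ for some $r\in(0,h_*)$. Then $r\le m$, with equality only if $\mu=\delta_r$.*

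*Proof.* The pairs $(u,\ell)$ of Sections III-A and III-B have the same first entry, and both satisfy (7b). They therefore coincide, and (6) becomes

$$
\xi(0)=\zeta_0,\qquad\int\xi\,d\mu=\zeta_1 . \tag{17}
$$

By Lemma 1, $P\le u$ and $Y\le u$. We claim that also $\xi\le\zeta_0$ on $[0,\infty)$. For $k=0$ this is $P\le u$. For $k>0$, consider any point where $\xi=\zeta_0$. There $P\le u$ implies $Y\ge\ell$, so

$$
\dot\xi=-a\zeta_0-b_1Y\le-(au+b\ell)<0 .
$$

Hence $\xi$ cannot rise above $\zeta_0$.

Lemma 4 now applies at every $\tau\ge0$. By (7a) and (15),

$$
V(\zeta_0)-V(\xi(\theta))+\int_0^\theta H\,d\tau=\beta\theta+\int_0^\theta\big[c(Y)-c(P)\big]d\tau .
$$

Integrate this against $\mu$. By Lemma 2, the right-hand side contributes at most $\beta m$. By concavity and (17), $\int V(\xi)\,d\mu\le V(\zeta_1)$. Using (13), we obtain

$$
\beta r+\int\!\int_0^\theta H\,d\tau\,d\mu(\theta)\le\beta m . \tag{18}
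$$

Since $H\ge0$ and $\beta>0$, it follows that $r\le m$.

Suppose $r=m$, and let $\theta^*\in(0,\infty]$ be the supremum of the support of $\mu$. By (18) and continuity, $H=0$ for all finite $\tau\in[0,\theta^*]$. Lemma 4 gives $\xi\ge\zeta_1$ for those $\tau$, and then (17) gives $\xi=\zeta_1$ on the support.

At a support point $\theta$, Lemma 4 also gives $(P,Y)=(\ell,u)$. Hence $\dot\xi(\theta)=-(a\ell+bu)<0$. If $\theta<\theta^*$, this contradicts $\xi\ge\zeta_1$. The support is therefore a single point, and $\mu=\delta_r$. ∎

To state the theorem for all $a$, we extend the definitions. For $a\ge b$, set $h_*=\infty$, $\lambda=\sqrt{(a^2-b^2)/(1-k^2)}$, and

$$
\bar J(h)=
\begin{cases}
\dfrac{1}{2(1-k^2)\lambda}\cdot\dfrac{\lambda+a-(k\lambda+b)e^{-\lambda h}}{\lambda+a+(k\lambda+b)e^{-\lambda h}},&a>b,\\[3mm]
\dfrac{1-k+bh}{4b(1-k^2)},&a=b.
\end{cases} \tag{19}
$$

**Theorem 1.** *Let $b>0$, $a+b>0$, $0\le k<1$ and $0<h<h_*$. For every probability measure $\mu$ on $[0,\infty)$ with mean at most $h$, system (1) is stable and*

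$$
J(\mu)\le\bar J(h).
$$

*Equality holds if and only if $\mu=\delta_h$.*

*Proof. Case $|a|<b$.* For $t\in[0,1]$, multiply all delays by $t$. The mean remains at most $h$, and the characteristic function becomes

$$
\Delta_t(s)=s+a+(ks+b)\hat\mu(ts).
$$

The system is stable at $t=0$. The bound (3) is uniform in $t$, so the set of stable $t$ is open in $[0,1]$. Let $S$ be its component containing $0$.

On $S$, the number $u_t$ given by (7c) is continuous by dominated convergence, and $u_0=\bar J(0)<\bar J(h)$. By Lemma 5, $u_t$ never equals $\bar J(r)$ with $h<r<h_*$. The intermediate value theorem therefore gives $u_t\le\bar J(h)$ on $S$. By Lemma 1, the cost obeys the same bound.

Let $t_1=\sup S$. By Fatou's lemma, $|\Delta_{t_1}(i\omega)|^{-2}$ is integrable. Since $m<\infty$, the function $\Delta_{t_1}(i\omega)$ is locally Lipschitz, so it cannot vanish. By Hurwitz's theorem, $\Delta_{t_1}$ has no zero in the open right half-plane either. Hence $t_1\in S$, and $t_1=1$ by openness. This proves stability and

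$$
J(\mu)\le u\le\bar J(h).
$$

If $J(\mu)=\bar J(h)$, then Lemma 5 with $r=h$ gives $m=h$ and $\mu=\delta_h$. Conversely, $J(\delta_h)=\bar J(h)$ by Lemma 3.

*Case $a\ge b$.* We have $|s+a|>|ks+b|$ for $\operatorname{Re}s\ge0$, $s\ne0$, and $\Delta(0)=a+b>0$. Thus (1) is stable. The function

$$
F(s)=\frac{s+a-(ks+b)\hat\mu(s)}{\Delta(s)}
$$

is bounded and analytic in the right half-plane, and

$$
\operatorname{Re}F(i\omega)=\frac{(1-k^2)(\omega^2+\lambda^2)+(k^2\omega^2+b^2)\big(1-|\hat\mu(i\omega)|^2\big)}{|\Delta(i\omega)|^2}.
$$

For $a>b$, Poisson's formula at $s=\lambda$ gives

$$
\frac{F(\lambda)}{2\lambda}=(1-k^2)J(\mu)+\frac1{2\pi}\int_{-\infty}^\infty\frac{(k^2\omega^2+b^2)\big(1-|\hat\mu(i\omega)|^2\big)}{(\omega^2+\lambda^2)\,|\Delta(i\omega)|^2}\,d\omega . \tag{20}
$$

Jensen's inequality gives $\hat\mu(\lambda)\ge e^{-\lambda m}$, so the left-hand side is at most $(1-k^2)\bar J(m)$.

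For $a=b$, apply Poisson's formula at $s=\varepsilon$ and let $\varepsilon\downarrow0$. By monotone convergence, (20) holds with $\lambda=0$ and left-hand side $F'(0^+)/2=(1-k^2)\bar J(m)$.

The integral in (20) is nonnegative. It vanishes exactly when $|\hat\mu(i\omega)|\equiv1$, that is, when $\mu$ is a point mass, and then $J(\mu)=\bar J(m)$. Since $\bar J$ is strictly increasing, the theorem follows. ∎

In the retarded case, the restriction $h<h_*$ loses nothing.

**Corollary 1.** *Let $k=0$, $a\in\mathbb R$, $b>0$ and $h>0$. If (1) is stable for $\delta_h$, then it is stable for every $\mu\neq\delta_h$ with mean at most $h$, and $J(\mu)<J(\delta_h)$.*

*Proof.* Stability for $\delta_h$ implies $a+b>0$. If $|a|<b$, Lemma 3 gives $\gamma+\nu h<\pi=\gamma+\nu h_*$. If $a\ge b$, then $h_*=\infty$. In both cases Theorem 1 applies. ∎

The stability assertion of Corollary 1 is the theorem of [11], which was not used in the proof.

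Next consider the $n$-dimensional system

$$
\dot x(t)=-Ax(t)-\int dM(\theta)\,x(t-\theta), \tag{21}
$$

with fundamental matrix $\Phi$ and Lyapunov matrix $P(0)=\int_0^\infty\Phi^\intercal Q\Phi\,dt$. Let $B=M([0,\infty))$. Write $P_h(0)$ for the same matrix of the lumped system $\dot x(t)=-Ax(t)-Bx(t-h)$.

**Corollary 2.** *Let $A$ and the values of $M$ be commuting symmetric matrices, with $M\succeq0$ and $\int\theta\,dM\preceq hB$. If the lumped system is stable, then so is (21), and $\operatorname{tr}P(0)\le\operatorname{tr}P_h(0)$ for every $Q\succeq0$. For $Q=I$, moreover, $P(0)\preceq P_h(0)$.*

*Proof.* In a common orthonormal eigenbasis, (21) splits into scalar equations with costs $J_i$. Each equation either has no delayed term or is covered by Corollary 1. In this basis $\operatorname{tr}P(0)=\sum_iQ_{ii}J_i$, and $P(0)=\operatorname{diag}(J_i)$ when $Q=I$. ∎

## IV. Minimax Tuning

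Although (1) is scalar, the measure $\mu$ can represent a plant of any order. Fix $K>0$ and $T>0$. Let $\mathcal G$ be the set of causal linear time-invariant plants whose step response $g$ is nonnegative and nondecreasing, tends to $K$, and satisfies

$$
\int_0^\infty\big(1-g(t)/K\big)\,dt\le T .
$$

This integral is the average residence time [13]. The transfer functions in $\mathcal G$ are exactly the functions $K\hat\mu(s)$ with $m\le T$. They include series and parallel connections of dead times and first-order lags with positive gains.

Close the loop with the controller $k_p+k_i/s$, where $k_i>0$ and $0\le Kk_p<1$. The error after a unit reference step has transform $1/\Delta$, with

$$
a=0,\qquad k=Kk_p,\qquad b=Kk_i .
$$

The integral square error is therefore $J(\mu)$. From (9),

$$
k=\cos\gamma,\qquad b=\nu\sin\gamma,\qquad \nu h_*=\gamma .
$$

Minimizing this error for a pure dead time is a classical problem [4]. Theorem 1 shows that its solution is minimax over all of $\mathcal G$.

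**Corollary 3.** *Let $\sigma_0\approx0.9151$ be the unique root in $(0,1]$ of*

$$
\sqrt{1+4\sigma^2}=\frac{\sin\sigma}{\sigma}+2\cos\sigma . \tag{22}
$$

*Among PI controllers with $k_i>0$ and $0\le Kk_p<1$, the worst-case integral square error over $\mathcal G$ is minimized uniquely by*

$$
k_p=\frac1{K\sqrt{1+4\sigma_0^2}}\approx\frac{0.479}{K},\qquad
k_i=\frac{2\sigma_0^2}{KT\sqrt{1+4\sigma_0^2}}\approx\frac{0.803}{KT}. \tag{23}
$$

*This controller stabilizes every plant in $\mathcal G$. Its worst-case error, approximately $1.088\,T$, is attained only by $Ke^{-sT}$.*

*Proof.* Put $\sigma=\nu T$. By Lemma 3, the error for the plant $Ke^{-sT}$ is either infinite or equal to $Tf(\gamma,\sigma)$, where

$$
f(\gamma,\sigma)=\frac{\tan((\gamma+\sigma)/2)}{2\sigma\sin^2\gamma},\qquad\gamma>0,\quad\sigma>0,\quad\gamma+\sigma<\pi .
$$

The function $f$ tends to infinity at the boundary of this triangle. Its critical points satisfy

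$$
\sigma=\sin(\gamma+\sigma),\qquad\tan\gamma=2\sigma .
$$

Thus $\sigma\le1$, and eliminating $\gamma$ gives (22). On $(0,1]$, the left side of (22) increases and the right side decreases. So $f$ has a unique minimizer $(\gamma_0,\sigma_0)$, and it corresponds to (23). Every other controller has error greater than $Tf(\gamma_0,\sigma_0)$ on the plant $Ke^{-sT}$.

Since $\tan\sigma<2\sigma$ on $(0,1]$, we have $\sigma_0<\gamma_0$, which means $T<h_*$. By Theorem 1, the controller (23) stabilizes all of $\mathcal G$ with error at most $Tf(\gamma_0,\sigma_0)$, and equality holds only for $Ke^{-sT}$. ∎

No causal controller achieves an error below $T$ on the plant $Ke^{-sT}$. The worst-case error of (23) is therefore within $9\%$ of the best achievable by any causal controller.

**Example 1.** Let $a=k=0$. Theorem 1 becomes

$$
J(\mu)\le\frac{1+\sin bm}{2b\cos bm},\qquad bm<\frac\pi2 . \tag{24}
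$$

The system

$$
\dot x(t)=-\tfrac12x(t-1)-\tfrac12x(t-\sqrt2)
$$

has incommensurate delays, so the constructions of [1], [6] do not give its cost. Its mean delay is $(1+\sqrt2)/2$, and (24) yields $P(0)<2.72$. The same number bounds the cost for every other distribution with that mean.

**Remark 1.** Corollary 1 also settles the minimax problem for a stable or unstable first-order plant $\dot x=-ax+\mu*v$ under proportional feedback $v=-bx$. Along the fundamental solution, for any weight $\rho\ge0$,

$$
\int_0^\infty(x^2+\rho v^2)\,dt=(1+\rho b^2)J(\mu).
$$

Minimizing the worst case over $m\le h$ is thus the same problem as optimizing $b>0$ for the lumped delay $h$.

**Remark 2.** The comparison fails for general matrices. Take $Q=I$ and

$$
\dot x=\begin{bmatrix}-1&2\pi\\-2\pi&-1\end{bmatrix}x-b\,(\mu*x).
$$

Expanding the fundamental matrix in $b$ gives

$$
\operatorname{tr}P(0)=1-b\int e^{-\theta}\cos(2\pi\theta)\,d\mu(\theta)+O(b^2).
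$$

For small $b>0$, this is less than $1$ for $\delta_1$ and greater than $1$ for $\frac12(\delta_{1/2}+\delta_{3/2})$. The two distributions have the same mean.

**Remark 3.** Theorem 1 concerns the cost (4) of the fundamental solution. We do not claim that the lumped delay is extremal for other initial functions. Also, for $k>0$ and $|a|<b$, the range $h_*\le h<(\pi-\gamma)/\nu$ is not covered, because property 3 of Section III-B fails there.

## V. Conclusion

For first-order retarded negative feedback, the closed-form cost of a lumped delay is the exact worst case over all delay distributions with the same mean. The corresponding bound for neutral loops, proved for $h<h_*$, determines the minimax PI controller for plants with a monotone step response. Open questions include the remaining neutral range, non-commuting symmetric coefficients, and loops in which several lags are known exactly.
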